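# The Round–Communication Tradeoff for Large Frequency Moments in the Coordinator Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $s$ servers holds a non-negative vector in $\mathbb R^n$, and a coordinator wants a $1\pm\varepsilon$ approximation of $\sum_i f(x_i)$, where $x$ is the sum of the vectors. For a class of super-additive functions, Esfandiari, Kacham, Mirrokni, Woodruff and Zhong (STOC 2024) gave a two round protocol of cost $c_f[s]/\varepsilon^2$ times a polylogarithmic overhead. Their parameter $c_f[s]$ equals $s^{k-1}$ for the moment $F_k$, $k\ge2$.

We determine the true overhead for each fixed $k>2$ and every number $r\ge2$ of rounds. For integer entries at most $m$, we estimate $F_k$ in $r$ rounds with
$$O\big(s^{k-1}\varepsilon^{-2}\log^{(r)}s+s\log\log(nm)\big)$$
bits in expectation, where $\log^{(r)}$ is the $r$-fold logarithm. We prove that the first term is necessary, even for $0/1$ inputs, when $s$ and $1/\varepsilon$ exceed a constant and $n\ge s^k/\varepsilon^2$. So, apart from the additive term, $\log^*s$ rounds attain the Woodruff–Zhang bound $\Omega(s^{k-1}/\varepsilon^2)$ within a constant factor, and no constant number of rounds does.

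Both bounds extend to functions that satisfy a regularity condition and have $c_f[s]=\Theta(s^{k-1})$. For the entire class of Esfandiari et al., we obtain two rounds and $O(c_f[s]\varepsilon^{-2}\log^2s)$ words.

## 1 Introduction

In the coordinator model, $s$ servers hold the input and each exchanges messages with a coordinator, who has no input. A round consists of simultaneous messages from the servers, followed by the coordinator's replies. Shared randomness is free. We study the task in which server $j$ holds $x(j)\in\mathbb R^n_{\ge0}$ and the coordinator must approximate
$$F=\sum_{i=1}^nf(x_i),\qquad x=x(1)+\dots+x(s),$$
within a factor $1\pm\varepsilon$ with probability at least $9/10$. The choice $f(y)=y^k$ gives the frequency moment $F_k$.

The first protocols for $F_k$, due to Cormode, Muthukrishnan and Yi [CMY11], depend polynomially on $n$ when $k>2$. Woodruff and Zhang [WZ12] removed this dependence at the price of a factor $\varepsilon^{-\Theta(k)}$. They also proved a lower bound of $\Omega(s^{k-1}/\varepsilon^2)$ bits for any number of rounds. Kannan, Vempala and Woodruff [KVW14] treated general $f$.

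Esfandiari et al. [EKM+24] defined $c_f[s]$ as the least number such that
$$f(y_1+\dots+y_s)\le\frac{c_f[s]}{s}\Big(\sum_j\sqrt{f(y_j)}\Big)^2\qquad\text{for all }y_1,\dots,y_s\ge0. \tag{1}$$
Their main theorem concerns *approximately invertible* functions, which are super-additive and satisfy $f(2y)=O(f(y))$. It gives a two round protocol whose cost in words is $c_f[s]/\varepsilon^2$ times an overhead of order at least $\log^4s\log^4n$. Huang, Xiong, Zhu and Wei [HXZW25] found a simpler two round protocol for $F_k$ with a smaller $\operatorname{polylog}(n)$ overhead. Woodruff, Xie and Zhou [WXZ26] recently settled $1<k<2$, again up to polylogarithmic factors. This leaves two questions for $k>2$.

> **Question 1:** Can $F_k$ be estimated with $O(s^{k-1}/\varepsilon^2)$ bits?

One round requires $\tilde\Omega(s^{k-1}/\varepsilon^k)$ bits [EKM+24], so a second round saves a polynomial factor. The bounds above do not separate two rounds from any larger number.

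> **Question 2:** How much does each round after the second save?

### 1.1 Our Results

Our bit bounds apply to the following class.

**Definition 1.1 (Regularity).** Let $\Lambda\ge2$. A nonzero function $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is *$\Lambda$-regular* if it is super-additive and $f(ty)\le t^\Lambda f(y)$ for all $t\ge1$ and $y\ge0$.

Every nonzero convex approximately invertible function is regular, since $yf'(y)\le f(2y)=O(f(y))$. This covers $y^k$ for $k\ge1$ and the Huber loss.

The cost of a protocol is its expected total communication on the worst input. In bit bounds, the nonzero input entries lie in a known interval $[y_0,my_0]$, as integers up to $m$ do.

**Theorem 1.2.** *Let $f$ be regular with $c_f[t]=\Theta(t^{k-1})$ for a real $k>2$, and let $r\ge2$. All constants below depend only on $f$.*

1. *There is an $r$ round protocol of cost $O\big(c_f[s]\varepsilon^{-2}\log^{(r)}s+s\log\log(nm)\big)$.*
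2. *Suppose that $s$ and $1/\varepsilon$ are sufficiently large and $n\ge Cs^k/\varepsilon^2$. For some $y>0$, every $r$ round protocol for inputs in $\{0,y\}^n$ has cost $\Omega\big(c_f[s]\varepsilon^{-2}\log^{(r)}s\big)$.*

*For $F_k$ one can take $y=C=1$.*

The additive term is dominated unless $nm$ is doubly exponential in $s^{k-2}/\varepsilon^2$. We do not claim that this term is optimal. Outside that extreme range, the answer to Question 1 is yes. Under the conditions of part 2, achieving it takes $\log^*s-O(1)$ rounds.

| Rounds | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| $2$ | $\operatorname{polylog}(ns/\varepsilon)$ | $\Omega(1)$ | $\Theta(\log\log s)$ |
| $r\ge2$ | $\operatorname{polylog}(ns/\varepsilon)$ | $\Omega(1)$ | $\Theta(\log^{(r)}s)$ |
| $\log^*s$ or more | $\operatorname{polylog}(ns/\varepsilon)$ | $\Omega(1)$ | $\Theta(1)$ |

*Table 1: The cost of $F_k$, $k>2$, in units of $s^{k-1}/\varepsilon^2$ bits, under the conditions of Theorem 1.2 and without the additive term. The earlier bounds are from [EKM+24, HXZW25] and [WZ12].*

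The same protocol improves the main theorem of [EKM+24] on its whole class. Here we do not claim that the remaining powers of $\log s$ are necessary.

**Theorem 1.3.** *Every approximately invertible $f$ has a two round protocol of cost $O_f(c_f[s]\varepsilon^{-2}\log^2s)$ words. Every $\Lambda$-regular $f$ has a two round protocol of cost $O_\Lambda(c_f[s]\varepsilon^{-2}\log^3s+s\log\log(nm))$ bits.*

### 1.2 Our Techniques

**Function Sum Approximation.** Following [And17, EKM+24], we look at $\max_if(x_i)/\mathbf e_i$ for shared exponential variables $\mathbf e_i$. As in [HXZW25], servers drop their tiny entries. Sending sampled indices already costs a logarithmic factor, so the servers send a CountSketch [CCF02] instead. They round it randomly to a constant number of bits per cell on average; rounded sketches were used earlier in [JW19].

The coordinator replies with the large cells, and the servers keep only the coordinates that mostly hash to them. With $R$ rows, the noise in the next round falls by a factor $2^{\Omega(R)}$. This produces an iterated logarithm, much as for sparse set disjointness [ST13].

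Two other logarithms have to be avoided. First, the size of $F$ is unknown in round one. We try all relevant sizes, with local thresholds and a code that make their costs decay geometrically. Second, a union bound over $1/\varepsilon^2$ repetitions would cost $\log(1/\varepsilon)$. We replace it with multilevel Monte Carlo [Gil08], which [WXZ26] introduced to this problem.

**Lower Bound.** We use a Poisson variant of the distribution of [WZ12], in which estimating $F$ amounts to counting planted coordinates. The main step shows that any protocol that counts must also partly *locate*: its transcript gives a constant fraction of the plants a likelihood ratio of $s^{\Omega(1)}$. This step uses no bound on communication or rounds.

It rests on a variance identity from the statistics of point processes [BMP08]. To control the cross terms of that identity, we reveal a random part of the noise, in the spirit of the pinning lemmas of [Mon08, RT12]. Finally, we show that each round raises the likelihood ratio by at most one exponential.

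## 2 Preliminaries

### 2.1 Notation

We assume $s\ge2$ and $\varepsilon<1/2$. The symbol $\log$ has base two. Put $\log^{(0)}s=s$ and $\log^{(r)}s=\max(1,\log\log^{(r-1)}s)$. In cost bounds, $\log\log$ means $\log^{(2)}$. Let $\log^*s$ be the least $r$ with $\log^{(r)}s=1$. Messages are self-delimiting, so the entropy of a transcript given the coins is at most its expected length.

A regular $f$ is a continuous increasing bijection of $\mathbb R_{\ge0}$. For $t\ge1$ define
$$G(t)=\sup_{y>0}\frac{f(ty)}{f(y)},\qquad A(t)=\sum_{1\le2^a\le t}4^{-a}G(2^a),$$
where $a$ ranges over integers. The function $G$ is increasing and submultiplicative, and $G(t)\le t^\Lambda$. Hidden constants may depend on $\Lambda$.

**Lemma 2.1.** *For integers $1\le t\le s$, we have $G(t)\le t^2c_f[s]/s$. If $f$ is regular and $c_f[t]=\Theta(t^{k-1})$ with $k>2$, then $t^k\le G(t)\le O_f(t^k)$.*

*Proof.* For the upper bounds, use (1) with $t$ equal summands and the others zero. Suppose that $G(t_0)<t_0^k$ for some $t_0$. Submultiplicativity gives $G(t)\le Ct^{k'}$ for some $k'\in[2,k)$. For $y=y_1+\dots+y_t$, convexity then gives
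$$\sum_j\sqrt{f(y_j)}\ge\sqrt{f(y)/C}\,\sum_j(y_j/y)^{k'/2}\ge\sqrt{f(y)/C}\;t^{1-k'/2}.$$
Hence $c_f[t]\le Ct^{k'-1}$, a contradiction. ∎

### 2.2 Exponential Random Variables

Let $\mathbf e_1,\dots,\mathbf e_n$ be independent standard exponentials and put $M=\max_if(x_i)/\mathbf e_i$. Then $\Pr[M<T]=e^{-F/T}$.

**Lemma 2.2.** *Let $f$ be $\Lambda$-regular, $v\in\mathbb R^n_{\ge0}$ and $T>0$. Put $z_i=v_i/f^{-1}(T\mathbf e_i)$ and $w=\sum_if(v_i)/T$. For $t\ge1$ and $0<\zeta\le1$,*
$$\mathbb E\,|\{i:z_i\ge1/t\}|\le wG(t),\qquad\mathbb E\sum_i\min(z_i,2)^2\,\mathbf 1[z_i\ge\zeta/t]=O\big(\zeta^{-\Lambda}wA(t)\big).$$

*Proof.* We have $\Pr[z_i\ge1/t]=\Pr[\mathbf e_i\le f(tv_i)/T]\le G(t)f(v_i)/T$. Also
$$\min(z,2)^2\,\mathbf 1[z\ge\zeta/t]\le4\sum_{1\le2^a\le2t/\zeta}4^{-a}\,\mathbf 1[z\ge2^{-a}].$$
Take expectations and sum over $i$. The terms with $2^a\le t$ contribute at most $4wA(t)$. Since $G(2^{a+1})\le2^\Lambda G(2^a)$, the other terms contribute $O(\zeta^{-\Lambda}wA(t))$. ∎

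### 2.3 A Code for Sparse Vectors

**Lemma 2.3.** *There is a prefix-free code that writes $V\in\mathbb Z^P$ with $O(1+\sqrt{P\|V\|_1})$ bits.*

*Proof.* Write $L=\|V\|_1$ with $O(\log(L+2))$ bits, followed by the rank of $V$ among vectors of norm at most $L$. The number of these is
$$\sum_a2^a\binom Pa\binom La\le\sum_a\frac{(2PL)^a}{a!^2}\le e^{2\sqrt{2PL}}.\qquad∎$$

## 3 An $r$ Round Protocol for Sum Approximation

Let $f$ be $\Lambda$-regular and $r\ge2$. Set
$$A=A(s),\qquad\sigma=\sum_{1\le2^a\le s}\big(A(2^a)/A\big)^{1/4},\qquad Q=s\big(\sigma A\log^{(r)}s+\log^3s\big).$$
Note that $A\ge1$ and $1\le\sigma\le1+\log s$. Our goal is cost $O(Q/\varepsilon^2+s\log\log(nm))$. We may assume $r\le\max(2,\log^*s)$, since larger $r$ does not change $Q$.

A *scale* is an integer power of two. Let $F_j$ be $\sum_if(x_i(j))$ rounded up to a scale, or zero if $x(j)=0$. Server $j$ sends $F_j$ once, with its first message, using $O(\log\log(nm))$ bits. Servers with $F_j=0$ take no further part. The case $F=0$ is then trivial, so assume $F>0$.

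Let $T_0$ be the least scale that is at least $F$. Super-additivity gives $F_j\le T_0$ and $\sum_jF_j\le2F$.

**Proposition 3.1.** *Let $\delta\le1/100$ and $\ell=\lceil\log(1/\delta)\rceil$. There is an $r$ round protocol of cost $O(\ell^4Q)$, apart from the numbers $F_j$, whose output $\hat T$ is a scale or zero. With probability $1-O(\delta)$ over $\mathbf e$ and the other coins,*
$$\hat T\ge T\iff M\ge T\qquad\text{for every scale }T\ge T_0.$$

### Protocol Description and Analysis

For a scale $T$, put $z^T_i(j)=x_i(j)/f^{-1}(T\mathbf e_i)$ and $z^T=\sum_jz^T(j)$. These vectors decrease with $T$, and $M\ge T$ exactly when $\|z^T\|_\infty\ge1$.

Let $W=(s/\delta)^{\Lambda+1}$. The *window* of server $j$ consists of the $O(\ell\log s)$ scales in $[F_j,WF_j]$. Let $\mathcal T$ be the window of a server with the largest $F_j$. At scale $T$ put $\nu_j=\max(F_j/T,1/s)$. Then $\sum_j\nu_j\le3$ whenever $T\ge T_0$.

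A shared random function $h:[n]\to[U]$, with $U=\lceil W^2\rceil$, gives each coordinate a *name*. Each scale has a set of *live* names, initially all of $[U]$.

For round $t\le r$ put $g_t=\log^{(r-t+1)}s$. Let $\gamma_1=1$ and $\gamma_t=g_t$ for $t\ge2$. Then $g_t\le2^{g_{t-1}}$, with equality for $t\ge3$. Hence $\sum_t1/\gamma_t=O(1)$ and $\sum_tg_t=O(\log s)$. For sufficiently large integer constants $C_1,C_2$, define
$$B_t=C_1\ell\lceil A/\gamma_t^4\rceil,\qquad R_t=2C_1\ell\lceil g_t\rceil+1,\qquad D_t=C_2\ell(\log s+\gamma_tB_tR_t).$$
Let $\zeta_t=1/100$ for $t<r$, and let $\zeta_r=\delta$.

In round one, each server handles all scales in its window. Later it handles those that also lie in $\mathcal T$ and have not been discarded. Round $t$ runs as follows.

1. **Truncate.** At each scale $T$, server $j$ forms $v(j)\in\mathbb R^U$. For live $u$,
$$v_u(j)=\max_{i:h(i)=u}\min\big(z^T_i(j),2\big)\,\mathbf 1\big[z_i^T(j)\ge\zeta_t\nu_j\big].$$
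Other entries, and empty maxima, are zero.
2. **Sketch.** Each of $R_t$ rows assigns to every name a uniform cell in $[B_t]$ and a uniform sign, using fresh shared randomness. Server $j$ computes the signed sum of $v(j)$ in each cell. It rounds each sum, independently and without bias, to an adjacent multiple of $\zeta_t\sqrt{\nu_j}$. It sends the integer multipliers, using Lemma 2.3 for each scale if $t<r$ and plain binary if $t=r$.
3. **Estimate.** For each $T\in\mathcal T$, the coordinator adds the rounded sketches. Let $\hat v_u$ be the median, over the rows, of the absolute value of the cell of $u$.
4. **Filter, if $t<r$.** A cell is *marked* if its absolute value is at least $1/2$. Going down from the largest scale, the coordinator encodes the indicator vectors of marked cells by Lemma 2.3. It sends every server the longest initial sequence of these codes that fits into $D_t$ bits. The remaining scales are discarded and have no live names. At the other scales, a live name stays live if most of its cells are marked, that is, if $\hat v_u\ge1/2$.
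5. **Output, if $t=r$.** Let $\hat T$ be the largest scale with a live name satisfying $\hat v_u\ge1$, or zero if there is none.

Each reply also gives the number of scales sent. It gives the position of $\mathcal T$ relative to the server's window, or says that they are disjoint. This takes $O(\ell\log s)$ bits.

### 3.1 A Good Event

Call a scale *valid* if it lies in $\mathcal T$ and is at least $T_0$. Write
$$\mathcal E^T(\zeta)=\sum_i\min(z_i^T,2)^2\,\mathbf 1[z_i^T\ge\zeta/s].$$

**Lemma 3.2.** *For a constant $C_0$, the following event $\mathcal G$ has probability $1-O(\delta)$ over $\mathbf e$ and $h$.*

- *(G1) If $T$ is above the window of $j$, then $z_i^T(j)<\delta/s$ for all $i$.*
- *(G2) The map $h$ is injective on $\{i:z_i^{T_0}\ge\delta/s\}$.*
- *(G3) At most $C_0\ell$ coordinates have $z_i^{T_0}\ge1/4$, and $\mathcal E^{T_0}(1/100)\le C_0\ell A$.*
- *(G4) $\sum_{T\ge T_0}\mathcal E^T(\delta)\le C_0\delta^{-\Lambda-1}A$.*
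- *(G5) $\big|\|z^T\|_\infty-1\big|>10\delta$ for all scales $T\ge T_0$, and $\|z^T\|_\infty<1$ for $T\ge T_0/\delta$.*

*Proof.* We use Lemma 2.2. A given server violates (G1) with probability at most $(s/\delta)^\Lambda/W=\delta/s$. By independence, the expected number of colliding pairs in (G2) is at most $(s/\delta)^{2\Lambda}/U\le\delta$.

The two quantities in (G3) are sums of independent variables in $[0,4]$, with means $O(1)$ and $O(A)$. Chernoff's bound applies to both. Markov's inequality gives (G4), since $\sum_{T\ge T_0}F/T\le2$.

Finally, $\Pr[\|z^T\|_\infty\le u]=\exp(-\sum_if(x_i/u)/T)$. By regularity, this changes by $O(\delta F/T)$ between $u=1-10\delta$ and $u=1+10\delta$. Summing over $T$ gives the first part of (G5). The second follows from $\Pr[M\ge T_0/\delta]\le\delta$. ∎

Assume $\mathcal G$ and fix a valid scale. If $u$ names a coordinate $i$ from the set in (G2), put $z_u=z^T_i$. Otherwise put $z_u=0$. Call $u$ *heavy* if $z_u\ge1/4$ and *light* otherwise.

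By (G1), a server whose window misses the scale would have $v(j)=0$ anyway. So for live $u$, the vector $v=\sum_jv(j)$ satisfies
$$\min(z_u,2)-3\zeta_t\le v_u\le z_u\mathbf 1[z_u\ge\zeta_t/s]. \tag{2}$$

### 3.2 Filtering the Light Names

Call round $t$ *balanced* if, at its start and at every valid scale,
$$\sum_{u\text{ live and light}}z_u^2\,\mathbf 1[z_u\ge\zeta_t/s]\le\zeta_t^2B_t.$$

**Lemma 3.3.** *Fix $\mathbf e,h$ in $\mathcal G$ and a history for which round $t$ is balanced. At a valid scale, each live $u$ satisfies, with probability at least $1-2^{-R_t/2}$,*
$$\min(z_u,2)-10\zeta_t\le\hat v_u\le z_u+7\zeta_t.$$

*Proof.* Consider one row. Another heavy name shares the cell of $u$ with probability at most $C_0\ell/B_t\le1/20$. The other light names contribute noise of second moment at most $\zeta_t^2$. The rounding error has conditional mean zero and variance at most $\sum_j\zeta_t^2\nu_j/4\le\zeta_t^2$. The sum of these two errors exceeds $7\zeta_t$ in absolute value with probability at most $2/49$.

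So the row estimates $v_u$ within $7\zeta_t$ with probability at least $0.9$. The median fails with probability at most $(2\sqrt{0.09})^{R_t}\le2^{-R_t/2}$. Now apply (2). ∎

**Lemma 3.4.** *Given $\mathcal G$, all rounds are balanced with probability $1-O(\delta)$.*

*Proof.* Round one is balanced by (G3) and monotonicity in $T$. Suppose round $t-1$ is balanced. By Lemma 3.3, each light name survives it with probability at most $2^{-R_{t-1}/2}$.

We have $\zeta_t\ge\delta$ and $\zeta_t^2B_t\ge\delta^2A/g_t^4$. Apply (G4) and Markov's inequality to the sum over all valid scales. Round $t$ is unbalanced with probability at most
$$C_0\,\delta^{-\Lambda-3}g_t^4\,2^{-R_{t-1}/2}\le\delta/g_t,$$
because $g_t\le2^{g_{t-1}}$ and $C_1$ is large. Sum over $t$. ∎

### 3.3 Valid Scales Are Not Discarded

**Lemma 3.5.** *The probability that $\mathcal G$ holds and some valid scale is discarded is $O(\delta)$.*

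*Proof.* Fix $t<r$ and let $P=B_tR_t$. There are $O(\ell\gamma_t)$ valid scales below $T_1=T_0(\gamma_t^2/\delta)^4$, and each needs $O(P)$ bits.

Now take $T\ge T_1$ and put $\xi=\mathcal E^T(1/100)/B_t$. On $\mathcal G$, non-negativity, (2) and (G5) give $\sum_j\|v(j)\|_2^2\le\|v\|_2^2\le\xi B_t$. Let $c_j$ be the unrounded value of a fixed cell at server $j$. Over the fresh randomness, both $(\sum_jc_j)^2$ and $\sum_jc_j^2$ have mean at most $\xi$.

Rounding $c_j$ adds variance at most $|c_j|\sqrt{\nu_j}$. By Cauchy–Schwarz, these variances sum to at most $\sqrt{3\xi}$ in expectation. So the cell is marked with probability at most
$$\min\big(1,\,4\xi+4\sqrt{3\xi}\big)=O(\sqrt\xi).$$

Lemma 2.2 gives $\mathbb E\xi=O(\gamma_t^4T_0/T)$. If $n_T$ is the number of marked cells, Jensen's inequality yields
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{T\ge T_1}\sqrt{Pn_T}\Big]=O\Big(P\gamma_t\sum_{T\ge T_1}(T_0/T)^{1/4}\Big)=O(P\delta/\gamma_t).$$
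Except with probability $O(\delta/\gamma_t)$, the valid scales therefore need $O(\ell\log s+\ell\gamma_tP)\le D_t$ bits in total. They are encoded first, so none is discarded. Sum over $t$. ∎

### 3.4 Proof of Proposition 3.1

**Correctness.** We may assume the events of Lemmas 3.2, 3.4 and 3.5. Since $R_r\ge C_1\ell\log s$, a union bound shows that all estimates at valid scales in round $r$ obey Lemma 3.3, except with probability $\delta$.

At a valid scale with $M<T$, (G5) gives $z_u<1-10\delta$ for all $u$. So no estimate at that scale reaches $1$.

Suppose $M\ge T_0$, and let $T$ be the largest scale that is at most $M$. It is valid by (G1). By (G5), some name has $z_u>1+10\delta$ at this scale. By Lemma 3.3, it stays live except with probability $\sum_t2^{-R_t/2}=O(\delta)$. Its last estimate is at least $1$, so $\hat T=T$.

**Cost.** We count the bits for one server, in expectation over all coins and without conditioning. Consider a round $t<r$ and the scale $T=2^aF_j$. Lemma 2.2 gives
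$$\frac{\mathbb E\|v(j)\|_2^2}{\nu_j}=\begin{cases}O(A(2^a))&\text{if }2^a\le s,\\O(As/2^a)&\text{if }2^a>s.\end{cases}$$
The rounding preserves expected absolute values. So the integer vector $V$ that is sent satisfies
$$\mathbb E\|V\|_1\le100B_tR_t\sqrt{\mathbb E\|v(j)\|_2^2/(B_t\nu_j)}.$$
By Lemma 2.3, the whole window costs $O(\ell\log s+\sigma A^{1/4}B_t^{3/4}R_t)$. The sum over $t<r$ is
$$O\big(\ell\log^2s+\ell^2\sigma(Ag_1+A^{1/4}\log s)\big)=O(\ell^2Q/s),$$
where we used $A^{1/4}\log s\le A+\log^{4/3}s$.

The replies cost $O(\sum_{t<r}D_t)=O(\ell^3(Ag_1+\log^2s))$.

In round $r$ there are $O(\ell\log s)$ scales, each with $B_rR_r$ integers of absolute value at most $2U\sqrt s/\delta+1$. Since $\gamma_r=g_r=\log s$, they cost
$$O\big(\ell^4\log^3s\,\lceil A/\log^4s\rceil\big)=O(\ell^4(A+\log^3s)).$$
All three contributions are $O(\ell^4Q/s)$. ∎

### 3.5 Estimating the Sum

**Theorem 3.6.** *For every $\Lambda$-regular $f$ and $r\ge2$, there is an $r$ round protocol that approximates $F$ within $1\pm\varepsilon$ with probability at least $9/10$, at cost $O(Q/\varepsilon^2+s\log\log(nm))$.*

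*Proof.* All runs of Proposition 3.1 below take place in parallel.

Make ten independent runs with a small constant $\delta$, and let $T$ be the largest output. We have $\Pr[M<T_0]\le e^{-1/2}$ and $\Pr[M\ge2^{10}T_0]\le2^{-10}$. Hence $F\le T\le2^{10}F$ with probability at least $0.97$. Fix such a $T$. The remaining runs are independent of it, and it is used only after all communication has ended.

Let $\eta=c\varepsilon$ for a small constant $c$, and let $J=\lceil\log(1/\eta)\rceil$. Let $I_a$ indicate $\hat T\ge T$ in a run with $\delta=\Theta(2^{-a})$ and failure probability at most $2^{-a}$. Put $I_{-1}=0$.

For each $0\le a\le J$, average $N_a=\lceil2^{-a/2}\eta^{-2}\rceil$ independent copies of $I_a-I_{a-1}$. The two runs within a copy use the same exponentials, so $\mathbb E(I_a-I_{a-1})^2\le3\cdot2^{-a}$.

Let $\hat p$ be the sum of these averages. Its mean is $\mathbb EI_J=1-e^{-F/T}\pm\eta$. Its variance is at most $3\eta^2\sum_a2^{-a/2}\le11\eta^2$. So $\hat p=1-e^{-F/T}\pm16\eta$ with probability at least $0.95$. Since $2^{-10}\le F/T\le1$, the output $-T\ln(1-\hat p)$ is then $(1\pm\varepsilon)F$.

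The runs cost $\sum_aN_a\cdot O((a+1)^4Q)=O(Q/\varepsilon^2)$. ∎

If $c_f[t]=\Theta(t^{k-1})$ with $k>2$, Lemma 2.1 gives $A(t)=\Theta(t^{k-2})$. Then $\sigma=O(1)$ and $Q=O(s^{k-1}\log^{(r)}s)$. This proves Theorem 1.2(1).

For general $f$, Lemma 2.1 gives $c_f[s]\ge s$ and $sA=O(c_f[s]\log s)$. Thus $Q=O(c_f[s]\log^3s)$, which proves the bit bound in Theorem 1.3. The word bound is proved in Appendix A.

## 4 Lower Bounds

The notation of this section is independent of Section 3.

**Theorem 4.1.** *For each $\Lambda$ there are $N_0,\varepsilon_0>0$ with the following property. Let $f$ be $\Lambda$-regular and $y>0$, and suppose that*
$$N:=\frac{f(sy)}{s^2f(y)}\ge N_0,\qquad\varepsilon\le\varepsilon_0,\qquad n\ge s^2N/\varepsilon^2.$$
*Every $r$ round protocol that approximates $F$ within $1\pm\varepsilon$ with probability $9/10$ on inputs in $\{0,y\}^n$ has cost $\Omega_\Lambda(sN\varepsilon^{-2}\log^{(r)}N)$.*

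This implies Theorem 1.2(2). Lemma 2.1 supplies $y$ with $N=\Theta(s^{k-2})$. Then $\log s\le D\log N$ for a constant $D\ge2$, and induction gives $\log^{(r)}s\le D\log^{(r)}N$ for all $r\ge1$.

### 4.1 The Input Distribution

Let $\mu=1/(s^2N)=f(y)/f(sy)$. Setting unused coordinates to zero, we may take $n=\lceil c/(\mu\varepsilon^2)\rceil$ for a small constant $c$. Put $\lambda=\mu n=\Theta(\varepsilon^{-2})$. We choose $\varepsilon_0$ so that $\lambda\ge400$. Since $N\le s^{\Lambda-2}$, a large $N_0$ also makes $s$ large.

Draw independent $H_i\sim\operatorname{Poi}(\mu)$. We view $H$ as a multiset of *plants*, and write $H\pm i$ for adding or removing one plant at $i$. Independently draw $\tau$ uniform in $[0,1/2]$, and put $p=(1-\tau)/s$. Given $H$ and $\tau$, draw independently
$$S_{ji}\sim\operatorname{Bin}(H_i,1/2),\qquad Y_{ji}\sim\operatorname{Poi}(\tau/s),\qquad Z_{ji}\sim\operatorname{Poi}(p).$$
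Let $X_j=S_j+Y_j+Z_j$. The input is $x_i(j)=y\min(1,X_{ji})$. The noise $Y+Z$ has rate $1/s$ regardless of $\tau$, and its split is used only in the analysis.

**Lemma 4.2.** *The output of a correct protocol determines a number $\hat h$ such that $\Delta=|H|-\hat h$ satisfies $\Pr[|\Delta|\le\sqrt\lambda/20]\ge0.8$.*

*Proof.* Let $\beta=f(sy/2)=\Theta(f(sy))$. The pairs $(H_i,x_i)$ are independent. Given $H_i$, the variable $x_i/y$ is $\operatorname{Bin}(s,1-2^{-H_i}e^{-1/s})$. We bound the contributions to $\mathbb E(f(x_i)-\beta H_i)^2$.

- If $H_i=0$, then $x_i/y$ has bounded moments and $f(x_i)\le(x_i/y)^\Lambda f(y)$. This case contributes $O(\mu^2\beta^2)$.
- If $H_i=1$, regularity gives $|f(x_i)-\beta|=O(\beta|x_i/y-s/2|/s)$. This case contributes $O(\mu\beta^2/s)$.
- The case $H_i\ge2$ contributes $O(\mu^2\beta^2)$, since $x_i\le sy$.

Hence $\operatorname{Var}(F-\beta|H|)=O(\lambda\beta^2/s)$. The same cases give $\mathbb EF=O(\lambda\beta)$.

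For the output $\hat F$, put $\hat h=\lambda+(\hat F-\mathbb EF)/\beta$. By the inequalities of Markov and Chebyshev, $|\Delta|=O(\varepsilon\lambda+\sqrt{\lambda/s})$ with probability at least $0.8$. This is at most $\sqrt\lambda/20$ for small $c$ and large $s$. ∎

### 4.2 Likelihood Ratios

Let $\omega$ denote all coins and $\Pi$ the transcript. The *view* is $V=(\omega,\tau,Y,\Pi)$. For fixed $\omega$, the tuples $(X_1,\dots,X_s)$ that produce a given transcript form a product set $R_1\times\dots\times R_s$.

Given a view and any multiset $H$, let $q_j(H)$ be the probability that $S_j+Y_j+Z_j\in R_j$. Here $Y_j$ is fixed, and $S_j,Z_j$ are drawn afresh. Then $q(H)=\prod_jq_j(H)$ is the probability of the transcript given $H,\omega,\tau,Y$. Since $Z_j$ has full support, positivity of $q_j(H)$ does not depend on $H$. So the ratios below are defined almost surely.

Let $M_{ji}=M_{ji}(H)$ be the factor by which $q_j(H)$ changes when a point $i$ is added to $Y_j$. Define $M_{jii'}$ in the same way for two added points. The Poisson identity $\mathbb E[Zg(Z)]=p\,\mathbb E[g(Z+1)]$ gives
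$$M_{ji}=\frac{\mathbb E[Z_{ji}\mid H,V]}p,\qquad M_{jii'}=\frac{\mathbb E[Z_{ji}(Z_{ji'}-\mathbf 1[i=i'])\mid H,V]}{p^2}. \tag{3}$$
By Jensen's inequality, these variables have finite moments of all orders, uniformly in $\tau$. This justifies the exchanges of sums and integrals below.

A plant reaches each server with probability $1/2$. Therefore
$$L_i(H):=\frac{q(H+i)}{q(H)}=\prod_j\frac{1+M_{ji}}2, \tag{4}$$
and, also when $i=i'$,
$$\rho_{jii'}:=\frac{q_j(H+i+i')\,q_j(H)}{q_j(H+i)\,q_j(H+i')}=\frac{1+M_{ji'}(H+i)}{1+M_{ji'}(H)}=1+\frac{M_{jii'}-M_{ji}M_{ji'}}{(1+M_{ji})(1+M_{ji'})}. \tag{5}$$
The Poisson identity for $H$ gives, for any $g$ that is bounded or non-negative,
$$\mathbb E\sum_iH_i\,g(H-i,i,V)=\mu\,\mathbb E\sum_iL_i(H)\,g(H,i,V). \tag{6}$$

Let $\Pr^+$ be the experiment in which we also draw a uniform $I\in[n]$ and generate the input from $H+I$. Thus
$$\mathbb E^+g(H,I,V)=\frac1n\sum_i\mathbb E[L_i(H)g(H,i,V)].$$
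We write $L_i$ for $L_i(H)$.

### 4.3 Two Plants Interact Weakly

Define
$$\eta_{jii'}=\Big(\sqrt{M_{ji'}(H+i)}-\sqrt{M_{ji'}(H)}\Big)^2,\qquad\psi(L)=\frac L{(2+\ln_+L)^2},$$
where $\ln_+L=\max(0,\ln L)$. Note that $\psi(L)\ge\min(L,1)/4$.

**Lemma 4.3.** *For every protocol and every $i$, we have $\mathbb E\big[\psi(L_i)\sum_{j,i'}\eta_{jii'}\big]\le6s$.*

*Proof.* Fix $\omega$, $H$ and $\alpha\in(0,1/2]$. Abbreviate $q=q(H)$, $q'=q(H+i)$, $M=M_{ji'}(H)$ and $M'=M_{ji'}(H+i)$. Summing over transcripts $\pi$, put
$$\Psi(\tau)=\sum_\pi\mathbb E_Y\big[q^\alpha q'^{\,1-\alpha}\big].$$
Hölder's inequality gives $0\le\Psi\le1$.

The derivative of a Poisson expectation in its rate is the expected effect of adding one point. As $\tau$ grows, the rates of $Z$ fall at speed $1/s$. So $\partial_\tau q=-\frac qs\sum_{j,i'}(M-1)$, and likewise for $q'$. The rates of $Y$ grow at the same speed, and adding $i'$ to $Y_j$ multiplies $q^\alpha q'^{\,1-\alpha}$ by $M^\alpha M'^{\,1-\alpha}$. Hence
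$$-\Psi'(\tau)=\frac1s\sum_\pi\mathbb E_Y\Big[q\,L_i^{1-\alpha}\sum_{j,i'}\big(\alpha M+(1-\alpha)M'-M^\alpha M'^{\,1-\alpha}\big)\Big].$$

The weighted AM–GM inequality gives $M^\alpha M'^{\,1-\alpha}\le2\alpha\sqrt{MM'}+(1-2\alpha)M'$. So each inner summand is at least $\alpha\eta_{jii'}$. Averaging over $\tau\in[0,1/2]$, and then over $\omega$ and $H$, yields
$$\mathbb E\Big[\alpha L_i^{1-\alpha}\sum_{j,i'}\eta_{jii'}\Big]\le2s.$$
Now integrate over $\alpha\in(0,1/2]$. For $\alpha\le1/(2+\ln_+L)$ we have $L^{-\alpha}\ge1/e$. Therefore $\int_0^{1/2}\alpha L^{1-\alpha}\,d\alpha\ge\psi(L)/(2e)$, and the claim follows since $2e\le6$. ∎

### 4.4 A Protocol That Counts Must Locate

Let $K=N^{1/3}$ and $a_i(H)=K/(K+L_i(H))$. This weight is near $1$ when the view says little in favor of a plant at $i$. Put
$$d=\sum_iH_i\,a_i(H-i),\qquad b=\mu\sum_iL_i(H)\,a_i(H).$$
By (6), $\mathbb Ed=\mathbb Eb=\lambda\,\mathbb E^+a_I(H)$.

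**Lemma 4.4.** *If $N_0$ is large, every protocol satisfies $\mathbb E(d-b)^2\le2\lambda$.*

*Proof.* **Step 1: an identity.** For a pair $(i,i')$, write $L,L'$ for $L_i,L_{i'}$ and $a,a'$ for $a_i(H),a_{i'}(H)$. Put $w=w_i=La$ and $w'=w_{i'}=L'a'$, both at most $K$.

Let $\rho=\prod_j\rho_{jii'}$. Then $L_i(H+i')=\rho L$ and $L_{i'}(H+i)=\rho L'$. Put $\tilde a=K/(K+\rho L)$ and $\tilde a'=K/(K+\rho L')$.

Apply (6) twice to the pairs of distinct plants in $d^2$, and once to $db$. This gives
$$\begin{aligned}
\mathbb Ed^2&=\mathbb E\sum_iH_i\,a_i(H-i)^2+\mu^2\,\mathbb E\sum_{i,i'}\rho LL'\,\tilde a\tilde a',\\
2\,\mathbb E[db]&=\mu^2\,\mathbb E\sum_{i,i'}\rho LL'\,(a\tilde a'+\tilde aa'),\\
\mathbb Eb^2&=\mu^2\,\mathbb E\sum_{i,i'}ww'.
\end{aligned}$$
This is the variance computation of [BMP08] in our setting. Since $a_i\le1$, it yields
$$\mathbb E(d-b)^2\le\lambda+\mu^2\,\mathbb E\sum_{i,i'}\Gamma_{ii'},\qquad\Gamma_{ii'}=\rho LL'(\tilde a-a)(\tilde a'-a')+ww'(1-\rho). \tag{7}$$

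**Step 2: one pair.** Let $u=-\ln\rho$. We claim that
$$\Gamma_{ii'}\le ww'u+O\big(K^2\psi(L)u^2\big). \tag{8}$$
First note that $ww'\le K^2\min(L,1)\le4K^2\psi(L)$.

We have $\tilde a-a=a(1-\rho)L/(K+\rho L)$, so $|\tilde a-a|\le a|1-\rho|/\rho$. The same holds for $a'$. Thus
$$\Gamma_{ii'}\le ww'\Big(\frac{(1-\rho)^2}\rho+1-\rho\Big)=ww'(e^u-1).$$
For $u\le1$ we have $e^u-1\le u+u^2$, which proves (8) in this case.

For $u>1$, the second term of $\Gamma_{ii'}$ is at most $ww'u$. The first is at most
$$(\rho L'\tilde a')(L\tilde a)\le K^2\min(L,e^u).$$
If $\ln L\le2u$, then $L\le16\psi(L)u^2$. Otherwise $e^u\le\sqrt L=O(\psi(L))$. This proves (8).

**Step 3: separating the servers.** Drop the indices $i,i'$ and let $\bar\rho_j=\max(\rho_j,1/\rho_j)$. From (5) and the inequality $|\sqrt{1+M'}-\sqrt{1+M}|\le|\sqrt{M'}-\sqrt M|$, we get $\sqrt{\bar\rho_j}-1\le\sqrt{\eta_j}$. Consequently
$$|\ln\rho_j|\le2\sqrt{\eta_j},\qquad\rho_j-1-\ln\rho_j\le\rho_j+\rho_j^{-1}-2\le4\eta_j.$$
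So $u^2\le4s\sum_j\eta_j$ and $u\le\sum_j(1-\rho_j)+4\sum_j\eta_j$. Substituting into (8),
$$\Gamma_{ii'}\le\sum_jw_iw_{i'}(1-\rho_{jii'})+O\Big(K^2s\,\psi(L_i)\sum_j\eta_{jii'}\Big). \tag{9}$$

**Step 4: summing over pairs.** By Lemma 4.3, the last term of (9) has total expectation $O(nK^2s^2)$. For the first term, fix $j$ and put $c_i=w_i/(1+M_{ji})$, a function of $(H,V)$. By (3) and (5),
$$\sum_{i,i'}w_iw_{i'}(1-\rho_{jii'})=\frac1p\sum_ic_i^2M_{ji}-\frac1{p^2}\operatorname{Var}\Big(\sum_ic_iZ_{ji}\,\Big|\,H,V\Big)\le\frac{nK^2}{4p}\le nK^2s.$$
Sum over $j$ and use (7). We obtain
$$\mathbb E(d-b)^2\le\lambda+O(\mu^2nK^2s^2)=\lambda\big(1+O(N^{-1/3})\big)\le2\lambda.\qquad∎$$

**Lemma 4.5.** *A correct protocol has $\Pr^+[L_I>K/20]>1/20$.*

*Proof.* Suppose not. Then $\mathbb Ed\ge\frac{19}{20}\cdot\frac{20}{21}\lambda>0.9\lambda$.

Let $\theta=\sqrt\lambda/20\ge1$, and let $\chi$ clip a real number to $[-\theta-1,\theta+1]$. Using (6) with $g=a_i(H)\chi(|H|-\hat h)$ gives $\mathbb E[d\,\chi(\Delta-1)]=\mathbb E[b\,\chi(\Delta)]$. By Lemma 4.4,
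$$\mathbb E\big[d\,(\chi(\Delta)-\chi(\Delta-1))\big]=\mathbb E[(d-b)\chi(\Delta)]\le2\theta\sqrt{2\lambda}<0.15\lambda.$$

The difference $\chi(\Delta)-\chi(\Delta-1)$ is non-negative, and it equals $1$ when $|\Delta|\le\theta$. Also $0\le d\le|H|$. By Lemma 4.2 and Cauchy–Schwarz, the left side is at least
$$0.9\lambda-\sqrt{0.2(\lambda^2+\lambda)}>0.4\lambda,$$
a contradiction. ∎

### 4.5 Lower Bound for $r$ Round Protocols

*Proof of Theorem 4.1.* Let $\mathcal C$ be the cost and put $\kappa=s\mathcal C/n=\mathcal C/(\lambda sN)$. We must show that $\kappa=\Omega(\log^{(r)}N)$.

**The information budget.** Let $\mathcal F_t$ consist of $H,\omega,\tau,Y$ and the first $t$ rounds. Let $M^t_{ji}$ be as in (3) for the protocol stopped after round $t$. Put $L^t_{ji}=(1+M^t_{ji})/2$ and $L_i^t=\prod_jL^t_{ji}$. Each $L_{ji}^t$ is a martingale that starts at $1$ and stays at least $1/2$.

Let $\phi(z)=z\ln z-z+1$. A law on the non-negative integers with mean $pM$ has relative entropy at least $p\phi(M)$ from $\operatorname{Poi}(p)$. Indeed, the difference is its relative entropy from $\operatorname{Poi}(pM)$. The $Z_{ji}$ are independent given $\mathcal F_0$, and $p\ge1/(2s)$. So, in terms of mutual information,
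$$\frac1{2s}\,\mathbb E\sum_{j,i}\phi(M^r_{ji})\le \mathrm I(Z;\Pi\mid\mathcal F_0)\le\mathcal C.$$
Convexity gives $\phi(L^r_{ji})\le\phi(M^r_{ji})/2$. Hence the non-negative numbers
$$\kappa_t=\frac1n\sum_{j,i}\mathbb E\big[\phi(L^t_{ji})-\phi(L_{ji}^{t-1})\big]$$
satisfy $\sum_t\kappa_t\le\kappa$.

**One round.** Given $\mathcal F_{t-1}$, the inputs of the servers are independent, and so are their next messages. Thus the ratios $L^t_{ji}/L^{t-1}_{ji}$ are conditionally independent over $j$, with mean $1$. It follows that
$$\mathbb E\Big[\frac{L_i^t}{L_i^{t-1}}\ln\frac{L_i^t}{L_i^{t-1}}\,\Big|\,\mathcal F_{t-1}\Big]=\sum_j\frac{\mathbb E[\phi(L^t_{ji})-\phi(L^{t-1}_{ji})\mid\mathcal F_{t-1}]}{L_{ji}^{t-1}}.$$
Let $\mathcal A$ be an event determined by $I$ and $\mathcal F_{t-1}$, on which $L_I^{t-1}\le z$. Since $L^{t-1}_{ji}\ge1/2$,
$$\mathbb E^+\big[\mathbf 1_{\mathcal A}\ln(L^t_I/L_I^{t-1})\big]\le2z\kappa_t. \tag{10}$$
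The negative part of the logarithm has $\mathbb E^+$-mean at most $\mathbb E^+[L_I^{t-1}/L_I^t]=1$. So for $z'>z$, Markov's inequality gives
$${\Pr}^+\big[L_I^{t-1}\le z,\ L_I^t>z'\big]\le\frac{2z\kappa+1}{\ln(z'/z)}. \tag{11}$$

**A constant lower bound on $\kappa$.** Stop at the first round in which $L_I^t>e^{100}$, or at round $r$ if there is none. Summing (10), the logarithm of the stopped ratio has $\mathbb E^+$-mean at most $2e^{100}\kappa$. Its negative part again has mean at most $1$. Therefore
$${\Pr}^+[L_I>e^{100}]\le(2e^{100}\kappa+1)/100.$$
For large $N_0$ we have $K/20\ge e^{100}$, and Lemma 4.5 forces $\kappa\ge e^{-100}$. So it suffices to bound $\bar\kappa=\max(\kappa,1)$ from below.

**Iterating over the rounds.** Let $K_0=1$ and $K_t=\exp(100\bar\kappa K_{t-1}^2)$. Then $\ln(K_t/K_{t-1})\ge99\bar\kappa K_{t-1}^2$, and (11) gives
$${\Pr}^+[L_I>K_r]\le\sum_{t=1}^r\frac1{33K_{t-1}}<\frac1{20}.$$
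By Lemma 4.5, $K_r\ge K/20$.

Put $z_t=6\ln K_t$. For large $N_0$, we get $z_r\ge2\ln N-6\ln20\ge\log N$. For $t\ge2$ we have $600\bar\kappa\le K_{t-1}^2$, so
$$z_t=600\bar\kappa K_{t-1}^2\le K_{t-1}^4\le2^{z_{t-1}}.$$
Taking logarithms $r-1$ times yields $600\bar\kappa=z_1\ge\log^{(r)}N$. ∎

## A General Approximately Invertible Functions

We prove the word bound of Theorem 1.3, using the notation of Section 3. A word has at least $\log(ns)$ bits and can hold an input entry or a number $F_j$. Let $f$ be nonzero and super-additive, with $f(2y)\le\theta f(y)$. Such a function may have jumps, so the last round will collect exact entries.

Put $\Lambda=3\log\theta$, so that $G(2t)\le t^\Lambda$ for $t\ge2$. Define $f^{-1}(u)=\sup\{y:f(y)<u\}$. Then $f(x_i)\ge T\mathbf e_i$ implies $z_i^T\ge1$. Also, $z_i^T\ge1/t$ implies $f(2tx_i)\ge T\mathbf e_i$.

So Lemma 2.2 holds with $G(2t)\le\theta G(t)$ in its first bound. Consequently (G1) and (G3) hold with probability $1-O(\delta)$. Let every coordinate be its own name, which gives (G2).

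Run steps 1–3 of round one with an odd $R_1=\Theta(\ell\log(ns))$. This round is balanced by (G3), and the proof of Lemma 3.3 uses only (G1)–(G3). Suppose that $T_0\in\mathcal T$. By a union bound, with probability $1-O(\delta)$ the set $\{i:\hat v_i\ge1/2\}$ at scale $T_0$ contains every $i$ with $z_i^{T_0}\ge1$, and contains only heavy coordinates. It then has at most $C_0\ell$ elements.

In round two, the coordinator takes every scale in $\mathcal T$ at which this set has at most $C_0\ell$ elements. It asks all servers for the exact entries of those coordinates. It outputs the largest $f(x_i)/\mathbf e_i$ found, rounded down to a scale, or zero if it finds no positive value.

The output never exceeds $M$. If $M\ge T_0$, then $T_0\in\mathcal T$ by (G1), and the maximizing coordinate is among those requested. This is the guarantee of Proposition 3.1.

By the cost calculation in Section 3.4, round one uses $O(s\ell\log s+\ell^2s\sigma A\log(ns))$ bits. The requests and answers use $O(\ell^2s\log s)$ words. By the first part of Lemma 2.1, which does not need regularity, the total is $O(\ell^2c_f[s]\log^2s)$ words. The argument of Section 3.5 then gives a two round protocol with $O(c_f[s]\varepsilon^{-2}\log^2s)$ words. ∎
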